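\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbf{R}}
\def\be{\beta}
\def\ep{\epsilon}
\def\de{\delta}
\def\si{\sigma}
\def\om{\omega}
\def\ga{\gamma}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\spn}{sp}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Global turnpikes in the mean-field game of corruption and botnet defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $2d$-state mean-field game of corruption and botnet defense is known to have turnpike solutions for weak interaction, ordered rates and special terminal costs. We study all its equilibria, for all initial and terminal data, assuming positive spontaneous transition rates. Let the interaction have any strength, and let no two strategies share both their recovery rate and their cost of infection. In the limit of fast execution of decisions, all exact and approximate equilibria have a common turnpike if and only if an explicit planar differential inclusion has exactly one rest point. If in addition there are no ties between optimal strategies at this point, the turnpike is exponential for every sufficiently large execution rate. For an arbitrary execution rate we obtain the exponential turnpike under explicit inequalities, which hold for generic costs when the interaction is weak.
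\end{abstract}

\section{Introduction}

Kolokoltsov and Malafeyev \cite{KM} introduced a mean-field game (MFG) in which every agent holds one of $d$ strategies and is either susceptible or infected. Decisions to change strategy are executed at a rate $\la$, and infection passes between agents at rates $\be_{kj}$. Their main result, \cite[Theorem 4.1]{KM}, constructs a time-dependent equilibrium that spends most of a long time interval near a stationary one. (We use the numbering of the arXiv version.) It requires that the $\be_{kj}$ be small, that one strategy be optimal for both susceptible and infected agents, that this strategy have the lowest recovery rate and the highest infection rate, and that the terminal cost lie in a special set. It gives no rate of convergence and does not describe other equilibria with the same data.

Our results concern every equilibrium, pure or mixed, for every initial distribution and terminal cost, with or without discounting.

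Theorem \ref{thfast} removes the smallness of the interaction when $\la$ is large, which is the regime of main interest in \cite{KB,KM}. Under a mild distinctness assumption on the strategies, it gives a necessary and sufficient condition for all exact and approximate equilibria to share a turnpike as $\la\to\infty$: a certain planar differential inclusion must have only one rest point. If the contagion rates depend only on the strategy of the susceptible agent and the costs are generic, the condition is necessary already for exact equilibria. When the unique rest point is strict, the turnpike is exponential for each large $\la$, and the control is exactly stationary outside two boundary layers. The main step is a maximum principle for the cost of being infected. It replaces the monotonicity or smallness on which turnpike proofs usually rest.

Theorem \ref{thall} treats every $\la>0$ under explicit inequalities. It contains the theorem of \cite{KM} and shows that the solution found there is the only equilibrium. It also dispenses with the ordering of the rates, a possibility raised in \cite[Remark 3]{KM}, at the price of a final layer that cannot be avoided.

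We do not characterize the turnpike property when $\la$ is moderate and the interaction is strong, and the threshold for $\la$ in Theorem \ref{thfast} is not explicit.

Section \ref{secmodel} sets up the game and proves a contraction estimate. Section \ref{secstat} studies the limiting stationary problem and the dynamics under a constant control. Section \ref{secmain} contains the two theorems and their proofs.

Some comments on the literature are in order.

The model extends the three- and four-state games of \cite{KM15,KB}; see also the book \cite{KMbook}. The stationary four-state problem is solved for large $\la$ in \cite{KB}. Katsikas and Kolokoltsov \cite{KK} carry the construction of \cite{KM} over to larger arrays of states, again for weak interaction and terminal costs in a cone. These are the closest works known to us.

Mean-field games go back to \cite{LL,HMC}. Their long-time behavior under monotonicity is studied in \cite{CLLP} and, for finite state spaces, in \cite{GMS,CZ}; mild failures of monotonicity are allowed in \cite{CP}. Those results do not apply here, since the Hamiltonian is piecewise linear and the population enters through the transition rates. For finite action sets, existence of dynamic and stationary equilibria is proved in \cite{DGG,Ne}.

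Phase-plane methods are used for two-state games in \cite{HL,HS}. Our limiting problem is close to the epidemic model of Rowthorn and Toxvaerd \cite{RT}, who observed that prevention stabilizes while treatment can create several steady states. The two examples of Section \ref{secstat} follow this distinction. We also use Doeblin's coupling and the description of fast variables by occupation measures, as in \cite{AV}.

\section{The model}
\label{secmodel}

An agent occupies a state $j\si$, where $j\in\{1,\dots,d\}$, $d\ge2$, is a strategy and $\si\in\{I,S\}$. In the botnet interpretation $j$ is a level of defense, and $I,S$ stand for infected and susceptible. In the corruption interpretation $j$ is a level of illegal activity, and $I,S$ are the low and the high position. Throughout, the recovery rates $q^j_+$ and the direct infection rates $q^j_-$ are positive, $\be_{kj}\ge0$, $\la>0$, the discount is $\de\ge0$, and the running costs satisfy $w^j_S<w^j_I$. There are no switching costs.

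We write $|\cdot|$ for the $l^1$ norm, $\spn f=\max f-\min f$, and $e_j$ for the basis vectors of $\R^d$. Let $B=\{z\in\R^d_+:|z|\le1\}$. For a distribution $x=(x_{j\si})$ put $x_I=(x_{1I},\dots,x_{dI})\in B$ and $y=|x_I|$. For $z\in B$ and $h\in\R$ set
\[
a_j(z)=q^j_-+\sum_k\be_{kj}z_k,\qquad
\ell^j_I(h)=w^j_I-q^j_+h,\qquad
\ell^j_S(h,z)=w^j_S+a_j(z)h,
\]
and $\ell_\si=\min_j\ell^j_\si$.

A control is a pair of probability vectors $u_I(s),u_S(s)$, measurable in time. Here $u^j_\si$ is the fraction of the agents with letter $\si$ who wish to hold strategy $j$. The distribution evolves by
\begin{equation}
\label{kin}
\begin{gathered}
\dot x_{jI}=\la(yu^j_I-x_{jI})+\varphi_j,\qquad
\dot x_{jS}=\la((1-y)u^j_S-x_{jS})-\varphi_j,\\
\varphi_j=a_j(x_I)x_{jS}-q^j_+x_{jI}.
\end{gathered}
\end{equation}
Choices that depend on the agent's current strategy are covered as well, since only their population averages enter the dynamics. The constant control $u_I=e_i$, $u_S=e_k$ is denoted by $[i,k]$.

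With $m_\si=\min_jg(j\si)$ and $h_j=g(jI)-g(jS)$, the HJB equation for the optimal cost $g=g_s$ is
\begin{equation}
\label{hjb}
\begin{aligned}
-\dot g(jI)&=\la m_I-(\la+\de)g(jI)+\ell^j_I(h_j),\\
-\dot g(jS)&=\la m_S-(\la+\de)g(jS)+\ell^j_S(h_j,x_I).
\end{aligned}
\end{equation}
It has a unique solution for each terminal value $g_T$ and each measurable path $x_I$ in $B$. The amount by which $u$ misses the minima is
\[
\mathcal E(s)=\la\sum_{j,\si}u^j_\si\,(g(j\si)-m_\si)\ge0.
\]
A {\it solution} of the MFG consistency problem on $[t,T]$ is a triple $(x,u,g)$ satisfying \eqref{kin}, \eqref{hjb} and $\mathcal E=0$ a.e. For an {\it $\ep$-solution} the last condition is weakened to $\int_J\mathcal E\,ds\le\ep$ for all subintervals $J$ of length at most one.

\begin{remark}
\label{remex}
Solutions exist for all $x(t)$ and $g_T$, by the usual argument (cf.\ \cite{DGG}). The controls form a convex weakly compact subset of $L^2$. Since \eqref{kin} is affine in $u$, weak convergence of $u$ implies uniform convergence of $x$, and hence of $g$. So the map sending $u$ to the set of controls supported on the minimizers of $g$ has nonempty convex values and a closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point.
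\end{remark}

The following constants will be used:
\[
b=\max_{k,j}\be_{kj},\qquad M=\max_j\max(q^j_+,\,q^j_-+b),
\]
\[
\rho=\min_jq^j_++\min_jq^j_-,\qquad c=\frac{\la\rho}{2\la+4M}.
\]
Note that $c\le\la/2$ and that $c$ increases with $\la$.

Given a control $p$ and a path $x_I$, let $Q_s$ be the generator of the chain that jumps from $j\si$ to $l\si$ at rate $\la p^l_\si$, from $jI$ to $jS$ at rate $q^j_+$, and from $jS$ to $jI$ at rate $a_j(x_I)$. Let $P_{s,\tau}$ be its transition matrices. For $p=u$, equation \eqref{kin} reads $\dot x=xQ_s$.

\begin{lemma}
\label{lemcon}
For every vector $f$ and every row vector $\xi$ with zero sum,
\begin{equation}
\label{doeb}
\spn(P_{s,\tau}f)\le2e^{-c(\tau-s)}\spn f,\qquad
|\xi P_{s,\tau}|\le2e^{-c(\tau-s)}|\xi|.
\end{equation}
If $g,g'$ solve \eqref{hjb} for the paths $x_I,x'_I$, then
\begin{equation}
\label{apr}
\spn g_s\le2e^{-c(T-s)}\spn g_T+2c^{-1}\spn w,
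\end{equation}
\begin{equation}
\label{comp}
\spn(g_s-g'_s)\le2e^{-c(T-s)}\spn(g_T-g'_T)
+4b\int_s^Te^{-c(\tau-s)}|x_I-x'_I|\,\spn g'_\tau\,d\tau.
\end{equation}
\end{lemma}

\begin{proof}
Couple two copies of the chain. While their letters agree, they make the jumps of rate $\la$ together and to the same target. All other jumps are independent until the copies meet, and afterwards they move together. Put $\kappa=1-\la/(2\la+4M)\ge1/2$. Let $D$ be $0$ for equal states, $\kappa$ for different states with the same letter, and $1$ otherwise. In the second case the drift of $D$ is at most $-\la\kappa+2M(1-\kappa)=-\la/2$. In the third it is at most $-\rho(1-\kappa)=-c$. So the drift is always at most $-cD$, and the copies differ at time $\tau$ with probability at most $2e^{-c(\tau-s)}$. This gives \eqref{doeb}.

Taking $p$ optimal, we have $-\dot g=(Q_s-\de)g+w$, and \eqref{apr} follows from Duhamel's formula. Next let $\zeta=g-g'$. The number $m_\si-m'_\si$ lies between the least and the greatest of the $\zeta(j\si)$, so it equals $\sum_jp^j_\si\zeta(j\si)$ for some measurable control $p$. Therefore
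\begin{equation}
\label{zeta}
-\dot\zeta=(Q_s-\de)\zeta+\phi,\qquad
\phi(jI)=0,\quad\phi(jS)=(a_j(x_I)-a_j(x'_I))h'_j.
\end{equation}
Since $\spn\phi\le2b|x_I-x'_I|\spn g'$, we obtain \eqref{comp}.
\end{proof}

The influence of the terminal cost will be measured by the time
\[
T'=T-c^{-1}\log(1+\spn g_T).
\]
By \eqref{apr}, $\spn g_s\le2+2c^{-1}\spn w$ for $s\le T'$.

For constant $x_I$, equation \eqref{hjb} defines a flow on vectors modulo constants. By \eqref{comp} this flow is a contraction over long backward times. It therefore has a unique fixed point $g^*$, the {\it stationary cost}, and $\spn g^*\le2c^{-1}\spn w$. For $\de>0$ one representative of $g^*$ solves the stationary discounted equation. For $\de=0$ it solves the average cost equation. A {\it stationary solution} consists of a constant control $u$, a fixed point $x$ of \eqref{kin}, and the stationary cost for $x_I$, with $u$ supported on the minimizers of this cost.

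\section{Stationary MFG problem}
\label{secstat}

As $\la\to\infty$, two slow variables remain: the infected fraction $y$ and the common value $h$ of the differences $h_j$. To describe their motion, put
\[
F(z,k)=(1-|z|)a_k(z)-\sum_jq^j_+z_j,\qquad
G(h,z)=\de h+\ell_S(h,z)-\ell_I(h).
\]
Let $\mathcal I(h)=\{j:\ell^j_I(h)=\ell_I(h)\}$. A pair $(z,k)\in B\times\{1,\dots,d\}$ is {\it admissible} at $(y,h)\in[0,1]\times\R$ if $|z|=y$, the support of $z$ lies in $\mathcal I(h)$, and $\ell^k_S(h,z)=\ell_S(h,z)$. Let $K(y,h)\subset\R^2$ be the convex hull of the vectors $(F(z,k),G(h,z))$ over the admissible pairs. The map $K$ is locally bounded, and has nonempty compact convex values and a closed graph. The limiting dynamics will be
\begin{equation}
\label{inc}
(\dot y,\dot h)\in K(y,h).
\end{equation}
A {\it rest point} is a point $(y,h)$ with $0\in K(y,h)$. If $\be_{jk}$ does not depend on $j$, the rest points are the mixed stationary equilibria of the game with instantaneous execution. In general the convex hull also allows rapid alternation between admissible pairs.

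Three properties of $G$ will be used repeatedly. It is increasing in $h$, with slope at least $\rho$. For $h\ge0$ it is nondecreasing in each $z_j$. For $h\le0$ it is at most $\min_jw^j_S-\min_jw^j_I<0$. Moreover, $F>0$ when $|z|=0$ and $F<0$ when $|z|=1$. In particular, every rest point has $h>0$ and $0<y<1$.

\begin{prop}
\label{propsign}
Rest points exist, and their $h$-coordinates have a least value $h^-$ and a greatest value $h^+$. If $(v,0)\in K(y,h)$, then $v>0$ when $h>h^+$, and $v<0$ when $0\le h<h^-$.
\end{prop}

\begin{proof}
For $h\ge0$ consider the compact set
\[
Z(h)=\{(y,v_1,v_2):(v_1,v_2)\in K(y,h),\ yv_2\le0\le(1-y)v_2\}.
\]
The second coordinates of $K(y,h)$ fill an interval $[G_-(y),G_+(y)]$. Its ends are the extrema of $G(h,y\mu)$ over probability vectors $\mu$ on $\mathcal I(h)$, so they are continuous and nondecreasing in $y$. The projection of $Z(h)$ on the $y$-axis is the intersection of the closed intervals $\{G_-\le0\}\cup\{0\}$ and $\{G_+\ge0\}\cup\{1\}$. These cover $[0,1]$, so the intersection is a nonempty interval. The fibers of the projection are convex, and hence $Z(h)$ is connected.

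Thus the set $\Phi(h)$ of values of $v_1$ on $Z(h)$ is a nonempty compact interval, and $\Phi$ is locally bounded with a closed graph. Since $v_1\ne0$ for $y\in\{0,1\}$, we have $0\in\Phi(h)$ exactly when $h$ is a coordinate of a rest point. The remaining $h$ form two disjoint relatively open sets, on which $\Phi(h)$ is entirely positive or entirely negative. At $h=0$ we have $G<0$, which forces $y=1$ and $\Phi<0$. For large $h$ we have $G>0$, which forces $y=0$ and $\Phi>0$. The assertions follow by connectedness.
\end{proof}

Consider now a pure control $[i,k]$. The concave polynomial $f_{ik}(y)=F(ye_i,k)$ has a single root $y_{ik}$ in $(0,1)$, and
\begin{equation}
\label{fik}
f_{ik}(y)=(1-y)(q^k_-+\be_{ik}y)-q^i_+y=-(y-y_{ik})(\be_{ik}y+q^k_-/y_{ik}).
\end{equation}
Call a rest point {\it strict} if only one pair is admissible at it. This pair has the form $(ye_i,k)$. So the strict rest points are the points
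\[
y=y_{ik},\qquad h=\frac{w^i_I-w^k_S}{\de+q^i_++q^k_-+\be_{ik}y_{ik}}
\]
at which
\begin{equation}
\label{strict}
\begin{aligned}
w^j_I-w^i_I&>(q^j_+-q^i_+)h,&&j\ne i,\\
w^j_S-w^k_S&>[q^k_--q^j_-+(\be_{ik}-\be_{ij})y]h,&&j\ne k.
\end{aligned}
\end{equation}
For $i=k$ these are the strict forms of the inequalities (20) of \cite{KM}.

\begin{remark}
(i) Suppose that defense only prevents infection: $q^j_+=q_+$ and $a_k(z)=\kappa_k(q+\be|z|)$, with $\kappa_k,q,\be>0$. Then the rest point is unique, however large $\be$ is. Indeed, with $p=(q+\be y)h>0$, a rest point satisfies
\[
\frac{(\de+q_+)p}{q+\be y}+\min_k(w^k_S+\kappa_kp)=\min_jw^j_I,\qquad
\bar\kappa\,(1-y)(q/y+\be)=q_+,
\]
where $\bar\kappa$ is an average of the minimizing $\kappa_k$. The first equation makes $p$ a strictly increasing function of $y$, so $\bar\kappa$ is nonincreasing in $y$. The second equation then holds for at most one $y$.

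(ii) Uniqueness can fail. Take $d=2$, $\de=q^j_-=1$, $\be_{jk}=4$, $q_+=(3,6)$, $w_I=(20,29)$ and $w_S=(0,1)$. Then $(1/2,20/7)$ and $(1/4,29/9)$ are strict rest points, with controls $[1,1]$ and $[2,1]$. By \eqref{strict} both survive small changes of the parameters.
\end{remark}

We shall also need global stability of \eqref{kin} under a constant control.

\begin{prop}
\label{propfro}
Under the control $[i,k]$, equation \eqref{kin} has a fixed point $x^*$ such that all trajectories satisfy
\begin{equation}
\label{fro}
|x(s)-x^*|\le C_0e^{-\om_0(s-s_0)},\qquad s\ge s_0,
\end{equation}
where $s_0$ is the starting time and $C_0,\om_0>0$, in each of the following cases: (a) $i=k$; (b) $8b\le c$; (c) $\la$ is sufficiently large. In case (c) the constants do not depend on $\la$, and $x^*_{iI}=y_{ik}+O(1/\la)$, $x^*_{kS}=1-y_{ik}+O(1/\la)$.
\end{prop}

\begin{proof}
The flow preserves the simplex, so a fixed point $x^*$ exists by Brouwer's theorem. Let $\xi$ collect the coordinates of $x$ other than $x_{iI}$ and $x_{kS}$. In the affine coordinates $(y,\xi)$,
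\[
\dot y=f_{ik}(y)+R_0(y,\xi),\qquad\dot\xi=-\la\xi+R_1(y,\xi),
\]
where $R_0,R_1$ are polynomials independent of $\la$ and $R_0(y,0)=0$.

(a) Here the $\varphi_j$ cancel in $\frac d{ds}|\xi|$, which equals $-\la|\xi|$. By \eqref{fik}, $\frac d{ds}|y-y_{ii}|\le-q^i_-|y-y_{ii}|+C|\xi|$. This gives \eqref{fro}.

(b) Let $Q^*$ be the generator at $x^*$. Then $\Delta=x-x^*$ satisfies $\dot\Delta=\Delta Q_s+x^*(Q_s-Q^*)$, and the last term has zero sum and norm at most $2b|\Delta|$. By \eqref{doeb} and Gronwall's lemma, $|\Delta(s)|\le4e^{-(c-4b)(s-s_0)}$.

(c) The coordinates $(y_\la,\xi_\la)$ of $x^*$ satisfy $\xi_\la=O(1/\la)$, and hence $y_\la=y_{ik}+O(1/\la)$. By \eqref{fik},
\[
f_{ik}(y)-f_{ik}(y_\la)=-(y-y_\la)\bigl(q^k_-/y_{ik}+\be_{ik}(y+y_\la-y_{ik})\bigr).
\]
So $U=|y-y_\la|$ and $X=|\xi-\xi_\la|$ satisfy, with $C$ independent of $\la\ge1$,
\[
\dot U\le-(q^k_--C/\la)U+CX,\qquad\dot X\le-(\la-C)X+CU.
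\]
For large $\la$ the function $W=U+q^k_-X/(4C)$ therefore satisfies $\dot W\le-q^k_-W/2$.
\end{proof}

\section{Main result}
\label{secmain}

We use two forms of the turnpike property. The first concerns the limit $\la\to\infty$, with all other parameters fixed. A point $(y^*,h^*)$ is an {\it asymptotic turnpike} if for every $\eta>0$ there are $\la_0$ and $L$ such that, for $\la\ge\la_0$, every solution on every interval $[t,T]$ satisfies
\begin{equation}
\label{asy}
|y(s)-y^*|+\max_j|h_j(s)-h^*|\le\eta,\qquad t+L\le s\le T'-L.
\end{equation}
It is {\it robust} if the same is true for all $\ep$-solutions, with some $\ep=\ep(\eta)>0$.

The second form concerns a fixed $\la$. A stationary solution $(x^*,[i,k],g^*)$ is a {\it global exponential turnpike} if there are $C,\om,L>0$ such that every solution on every interval $[t,T]$ uses the control $[i,k]$ a.e.\ on $[t+L,T'-L]$ and satisfies
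\begin{equation}
\label{expo}
|x(s)-x^*|+\spn(g_s-g^*)\le C\bigl(e^{-\om(s-t)}+(1+\spn g_T)e^{-\om(T-s)}\bigr)
\end{equation}
on $[t,T]$. It is then the only stationary solution. In both definitions $x(t)$ and $g_T$ are arbitrary.

\begin{theorem}
\label{thfast}
Let the $\be_{kj}\ge0$ be arbitrary, and assume that the pairs $(w^j_I,q^j_+)$, $j=1,\dots,d$, are distinct.

(i) For every $\eta>0$ there are $\la_0,L,\ep>0$ such that, for $\la\ge\la_0$, every $\ep$-solution satisfies $h^--\eta\le h_j\le h^++\eta$ on $[t+L,T'-L]$ for all $j$.

(ii) A robust asymptotic turnpike exists if and only if \eqref{inc} has exactly one rest point. The turnpike is then this point.

(iii) Suppose that the rest point is unique and strict, with control $[i,k]$. Then for all sufficiently large $\la$ there is a global exponential turnpike with control $[i,k]$, and $C,\om,L$ do not depend on $\la$.

(iv) Suppose that $\be_{jk}$ does not depend on $j$. Replace all $w^j_I$ by $w^j_I+\theta$, keeping $w^j_I+\theta>w^j_S$. For all but countably many $\theta$ the following holds. If there is more than one rest point, there are $y_1<y_2$ such that, for all large $\la$, the game has a stationary solution with $y\le y_1$ and another with $y\ge y_2$. For these $\theta$, the word ``robust'' can therefore be dropped from (ii).
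\end{theorem}

For arbitrary $\la$, say that strategy $i$ {\it dominates at $h$} if
\begin{equation}
\label{dom}
\ell^j_I(h)>\ell^i_I(h),\quad\ell^j_S(h,z)>\ell^i_S(h,z)
\qquad\text{for } j\ne i,\ z\in\{0,e_1,\dots,e_d\}.
\end{equation}
Let $g^0$ be the stationary cost for $x_I=0$, that is, without interaction.

\begin{theorem}
\label{thall}
Let $\la>0$ be arbitrary, and assume one of the following.

(a) Strategy $i$ dominates at the two points
\[
h_{\min}=\frac{w^i_I-w^i_S}{\de+q^i_++q^i_-+\max_l\be_{li}},\qquad
h_{\max}=\frac{w^i_I-w^i_S}{\de+q^i_++q^i_-}.
\]
In this case put $k=i$.

(b) We have $8b\le c$ and $4b(1+4M/c)\spn g^0<\ga$, where
\[
\ga=(\la+\de)\min\Bigl\{\min_{j\ne i}g^0(jI)-g^0(iI),\ \min_{j\ne k}g^0(jS)-g^0(kS)\Bigr\}.
\]

Then there is a global exponential turnpike with control $[i,k]$, and every solution uses this control a.e.\ on the whole of $[t,T'-L]$.

In case (a), suppose also that $g_T(i\si)\le g_T(j\si)$ for all $j,\si$, and that $i$ dominates at $g_T(iI)-g_T(iS)$. Then for each $x(t)$ there is exactly one solution, and its control is $[i,i]$ a.e.\ on $[t,T]$.
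\end{theorem}

\begin{remark}
(i) For $b=0$, condition (a) is hypothesis (43) of \cite{KM}. So (43) alone implies (a) for small $b$. Together with the ordering $q^j_+>q^i_+$, $q^j_-<q^i_-$ assumed there, (43) gives $w^j_\si>w^i_\si$, so that $i$ dominates at all $h$ near zero. Thus the data of \cite[Theorem 4.1]{KM} fall under the last statement of Theorem \ref{thall}.

(ii) Without the ordering, the final layer is needed. If $q^j_+<q^i_+$, then (43) permits $w^j_I<w^i_I$. For $g_T=0$ this gives $g_s(jI)<g_s(iI)$ just before $T$.

(iii) For fixed $\la,\de,q^j_\pm$, condition (b) holds for some $i,k$ and all small $b$, unless $w$ lies on one of finitely many hyperplanes. Indeed, $(\de-Q)g^0=w$ modulo constants for the generator $Q$ of some pure control, and $\de-Q$ is invertible modulo constants by \eqref{doeb}. So each tie in $g^0$ is a nontrivial linear condition on $w$.
\end{remark}

The proofs use three lemmas. The first reduces \eqref{expo} to identifying the control.

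\begin{lemma}
\label{lemred}
Suppose that \eqref{fro} holds for $[i,k]$, and that every solution uses $[i,k]$ a.e.\ on $[t+L,T'-L]$. Let $g^*$ be the stationary cost for $x^*_I$. Then $(x^*,[i,k],g^*)$ is a global exponential turnpike. The constants depend only on $C_0,\om_0,L,b,\spn w$ and a positive lower bound for $c$.
\end{lemma}

\begin{proof}
Take $0<\om\le\min(\om_0,c/2)$. Using \eqref{fro} on $[t+L,T'-L]$ and $|x-x^*|\le2$ elsewhere, we get
\[
|x(s)-x^*|\le C(e^{-\om(s-t)}+e^{-\om(T'-s)}),\qquad t\le s\le T.
\]
Here $e^{-\om(T'-s)}\le(1+\spn g_T)e^{-\om(T-s)}$. Inserting this in \eqref{comp}, with $x'_I=x^*_I$ and $g'_T=g^*$, gives \eqref{expo}. By Remark \ref{remex}, solutions with $g_T=0$ exist on arbitrarily long intervals. At the midpoints their costs converge to $g^*$ modulo constants and are minimized by $[i,k]$. So $[i,k]$ minimizes $g^*$, and the triple is a stationary solution.
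\end{proof}

The second lemma isolates the slow variables. The vector $x_I$ may oscillate on the time scale $1/\la$, and agents react to its forward average
\[
z(s)=e^{-\la(T-s)}x_I(T)+\la\int_s^Te^{-\la(\tau-s)}x_I(\tau)\,d\tau\in B,
\qquad\dot z=\la(z-x_I).
\]
The point is that, after a small correction of $y$, the forward equation depends on the same average.

\begin{lemma}
\label{lemslow}
Let $\la\ge1$, and let $g$ solve \eqref{hjb} on $[t,T]$ for some path $x_I$, with $\spn g_s\le R$. There is a Lipschitz function $H$ such that, on $[t,T-2]$,
\begin{equation}
\label{slowh}
h_j=H+O(1/\la),\qquad\dot H=G(H,z)+O(1/\la),
\end{equation}
\begin{equation}
\label{gaps}
\begin{aligned}
\la(g(jI)-m_I)&=\ell^j_I(H)-\ell_I(H)+O(1/\la),\\
\la(g(jS)-m_S)&=\ell^j_S(H,z)-\ell_S(H,z)+O(1/\la).
\end{aligned}
\end{equation}
If moreover $x$ solves \eqref{kin} for some control $u$, optimal or not, then $|z|=y+O(1/\la)$, and there is a Lipschitz function $Y=y+O(1/\la)$ with
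\begin{equation}
\label{slowy}
\dot Y=\sum_ku^k_SF(z,k)+O(1/\la).
\end{equation}
The implied constants depend only on $R$ and on the parameters other than $\la$.
\end{lemma}

\begin{proof}
Define $N_\si$ by $-\dot N_\si=\la m_\si-(\la+\de)N_\si$ and $N_\si(T)=m_\si(T)$. Put $H=N_I-N_S$ and $V^j_\si=\la(g(j\si)-N_\si)$. With $\ell^j_\si$ evaluated as in \eqref{hjb}, we have the exact identities
\[
-\dot V^j_\si=\la\ell^j_\si-(\la+\de)V^j_\si,\qquad
\dot H=\de H+\min_jV^j_S-\min_jV^j_I,
\]
\[
h_j=H+(V^j_I-V^j_S)/\la,\qquad
\la(g(j\si)-m_\si)=V^j_\si-\min_lV^l_\si.
\]
The $\ell^j_\si$ are bounded and $|V^j_\si(T)|\le\la R$. Hence, on $[t,T-1]$, we have $V=O(1)$, $h_j=H+O(1/\la)$ and $\dot H=O(1)$. For $s\le T-2$,
\[
V^j_S(s)=\la\int_s^{T-1}e^{-(\la+\de)(\tau-s)}\ell^j_S(h_j(\tau),x_I(\tau))\,d\tau+O(e^{-\la}).
\]
Replacing $h_j(\tau)$ by $H(s)$ and dropping $\de$ changes the right side by $O(1/\la)$. Since $\ell^j_S$ is affine in its second argument, $V^j_S=\ell^j_S(H,z)+O(1/\la)$. In the same way $V^j_I=\ell^j_I(H)+O(1/\la)$. This proves \eqref{slowh} and \eqref{gaps}.

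Under \eqref{kin}, $\dot y=\sum_j\varphi_j$ is bounded, so $|z|=y+O(1/\la)$. Set
\[
Y=y+\frac1\la\sum_j\bigl(x_{jS}a_j(z)-q^j_+z_j\bigr).
\]
From \eqref{kin} and $\dot z=\la(z-x_I)$,
\[
\frac1\la\frac d{ds}\sum_jx_{jS}a_j(z)
=(1-y)\sum_ju^j_Sa_j(z)-\sum_jx_{jS}a_j(x_I)+O(1/\la).
\]
Adding $\sum_j\varphi_j-\sum_jq^j_+(z_j-x_{jI})$ gives \eqref{slowy}.
\end{proof}

The third lemma is the maximum principle.

\begin{lemma}
\label{lemmax}
Let the pairs $(w^j_I,q^j_+)$ be distinct. Every bounded solution of \eqref{inc} on $\R$ satisfies $h^-\le h(s)\le h^+$. If the rest point is unique, it is the only bounded solution on $\R$.
\end{lemma}

\begin{proof}
A bounded solution has $h>0$, because $\dot h$ is below a negative constant when $h\le0$. We use the convergence theorem \cite[Ch.~1]{AC}: if the right side of an inclusion is locally bounded and convex-valued with a closed graph, then locally uniform limits of solutions are solutions.

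Suppose that $\bar h=\sup h>h^+$. Passing to a limit of time translates, we may assume $h(0)=\bar h$. There are $\alpha>0$ and $i$ such that
\begin{itemize}
\item[(1)] $\mathcal I(h)=\{i\}$ for $\bar h-\alpha<h<\bar h$;
\item[(2)] $v_1\ge\alpha$ whenever $(v_1,v_2)\in K(y,h)$, $|v_2|\le\alpha$ and $|h-\bar h|\le\alpha$.
\end{itemize}
Property (1) holds because the affine functions $\ell^j_I$ are distinct. Property (2) follows from Proposition \ref{propsign} by compactness. Put $\Gamma(y,h)=G(h,ye_i)$. This function is Lipschitz, and $\Gamma(\cdot,\bar h)$ is nondecreasing. Almost everywhere,
\begin{equation}
\label{two}
\dot h=0\ \text{ on }\{h=\bar h\},\qquad
\dot h=\Gamma(y,h)\ \text{ on }\{\bar h-\alpha<h<\bar h\}.
\end{equation}

We claim that the conditions
\begin{equation}
\label{pers}
h(s)=\bar h,\qquad\Gamma(y(s),\bar h)\ge0
\end{equation}
persist forward in time. Let them hold at $s_0$. Then the inequality holds on some interval $[s_0,s_1]$ with $s_1>s_0$. If it is strict at $s_0$, this follows from continuity. Otherwise \eqref{two} gives $|\dot h|\le\alpha$ near $s_0$, so $y$ increases there by (2), and the inequality follows from monotonicity. On $[s_0,s_1]$, shortened if necessary, \eqref{two} now gives $\frac d{ds}(\bar h-h)\le C(\bar h-h)$. Hence $h=\bar h$ there by Gronwall's lemma. Since the conditions \eqref{pers} are closed, the claim follows.

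If $\Gamma(y(0),\bar h)\ge0$, we conclude that $h=\bar h$ on $[0,\infty)$. By (2), $\dot y\ge\alpha$ there, which is impossible.

If $\Gamma(y(0),\bar h)\le0$, we argue backward in time with the conditions $h=\bar h$ and $\Gamma(y,\bar h)\le0$. Near a time of equality $y$ is again increasing, so the inequality persists to the left. There $\dot h\le C(\bar h-h)$, and Gronwall's lemma in reversed time gives $h=\bar h$. Thus $\dot y\ge\alpha$ on $(-\infty,0]$, which is also impossible.

Hence $h\le h^+$. Now suppose that $\inf h<h^-$; recall that $\inf h\ge0$. The substitution $(y,h)\mapsto(1-y,-h)$ turns the infimum into a supremum. It preserves the monotonicity of $\Gamma$ in $y$, and it turns the second sign statement of Proposition \ref{propsign} into the first. So the same argument gives a contradiction.

Finally, let $(y^*,h^*)$ be the only rest point. Then $h\equiv h^*$ and $(\dot y,0)\in K(y,h^*)$ a.e. Pass to a limit of translates for which $y(0)=\bar y=\sup y$. If $\bar y\ne y^*$, the set $\{v:(v,0)\in K(\bar y,h^*)\}$ is compact and convex and does not contain zero. Since $K$ has a closed graph, $\dot y$ has a fixed strict sign a.e.\ near $s=0$. This contradicts the maximality of $y(0)$. So $\sup y=y^*$, and likewise $\inf y=y^*$.
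\end{proof}

\begin{proof}[Proof of Theorem \ref{thfast}]
{\it Step 1: limits for arbitrary controls.}
Let $(x^n,u^n,g^n)$ satisfy \eqref{kin} and \eqref{hjb} on $[t_n,T_n]$, where $\la_n\to\infty$, $t_n\to-\infty$, $T_n\to\infty$, and $\spn g^n_s$ is uniformly bounded. By Lemma \ref{lemslow}, along a subsequence $y^n,Y^n\to y$ and $h^n_j,H^n\to h$ locally uniformly, with $y,h$ bounded and Lipschitz.

Let $\pi^n_s$ be the probability measure on $B\times\{1,\dots,d\}$ that gives mass $u^{n,k}_S(s)$ to $(z^n(s),k)$. Along a further subsequence, $ds\,\pi^n_s$ converges weakly over bounded time intervals to a measure $ds\,\pi_s$. For a.e.\ $s$, the probability measure $\pi_s$ is carried by $\{|z|=y(s)\}$. Integrating \eqref{slowh} and \eqref{slowy} and passing to the limit gives
\begin{equation}
\label{lim}
\dot y=\int F(z,k)\,d\pi_s,\qquad\dot h=\int G(h(s),z)\,d\pi_s.
\end{equation}
By \eqref{gaps}, locally uniformly,
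\begin{equation}
\label{reg}
\mathcal E^n=\sum_ju^{n,j}_I\bigl(\ell^j_I(h)-\ell_I(h)\bigr)
+\int\bigl(\ell^k_S(h,z)-\ell_S(h,z)\bigr)d\pi^n_s+o(1).
\end{equation}

{\it Step 2: proof of (i) and of sufficiency in (ii).}
Suppose that the triples of Step 1 are $\ep_n$-solutions with $\ep_n\to0$. Both nonnegative terms in \eqref{reg} then tend to zero in $L^1_{loc}$. The second term shows that $\ell^k_S(h,z)=\ell_S(h,z)$ holds $\pi_s$-a.e., for a.e.\ $s$. To use the first term, note that
\[
z^n_j-y^nu^{n,j}_I=\la_n^{-1}(\dot z^n_j-\dot x^n_{jI}+\varphi^n_j).
\]
The left side is bounded, and the integrals of the right side over bounded intervals tend to zero. So the left side tends weakly to zero. Consequently, for every bounded interval $J$,
\[
\int_J\sum_jz^n_j\bigl(\ell^j_I(h)-\ell_I(h)\bigr)ds\to0.
\]
Thus, for a.e.\ $s$, $\pi_s$ is carried by the pairs admissible at $(y(s),h(s))$. By \eqref{lim}, $(y,h)$ solves \eqref{inc} on $\R$.

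If (i) failed for some $\eta$, there would be $\ep_n$-solutions with $\ep_n\to0$ and $\la_n\to\infty$ violating it at times $s_n\in[t_n+n,T'_n-n]$. Restrict them to $[t_n,T'_n]$, where $\spn g^n_s$ is uniformly bounded, and shift $s_n$ to zero. The limit is a bounded solution of \eqref{inc} with $h(0)\notin[h^-,h^+]$, contrary to Lemma \ref{lemmax}. If the rest point is unique, the same argument with the second assertion of that lemma proves \eqref{asy} for $\ep$-solutions.

{\it Step 3: necessity in (ii).}
Let $(y_0,h_0)$ be any rest point. There are finitely many admissible pairs $(y_0\mu^r,k_r)$, with $\mu^r$ probability vectors, and weights $p_r>0$ of sum one, such that
\[
\sum_rp_rF(y_0\mu^r,k_r)=0,\qquad\sum_rp_rG(h_0,y_0\mu^r)=0.
\]
Take the control of period $\la^{-1/2}$ that equals $u_I=\mu^r$, $u_S=e_{k_r}$ on an interval of relative length $p_r$ in each period. Solve \eqref{kin} on $[-2\la,2\la]$ from any distribution, and then solve \eqref{hjb} with zero terminal value. By \eqref{apr}, $\spn g_s$ is uniformly bounded. We claim that
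\begin{equation}
\label{shadow}
\sup_{|s|\le\la}\Bigl(|y(s)-y_0|+\max_j|h_j(s)-h_0|+\int_s^{s+1}\mathcal E\,d\tau\Bigr)\to0
\qquad(\la\to\infty).
\end{equation}

Take any $\la_n\to\infty$ and $|s_n|\le\la_n$, shift $s_n$ to zero, and apply Step 1. On the $r$-th part of a period, at distance at least $\la^{-3/4}$ from its ends, \eqref{kin} and the definition of $z$ give $z=y\mu^r+O(1/\la)$. The remaining times have density $O(\la^{-1/4})$. Hence $\pi_s$ is the mixture, with weights $p_r$, of the point masses at $(y(s)\mu^r,k_r)$.

The first equation in \eqref{lim} becomes $\dot y=\sum_rp_rF(y\mu^r,k_r)$. Its right side is a concave polynomial, positive on $[0,y_0)$ and negative on $(y_0,1]$. Every solution other than $y_0$ leaves $[0,1]$ in backward time, so $y\equiv y_0$. The second equation becomes $\dot h=\sum_rp_rG(h,y_0\mu^r)$. Its right side is strictly increasing and vanishes at $h_0$, so boundedness forces $h\equiv h_0$. Admissibility and \eqref{reg} now give $\mathcal E^n\to0$ in $L^1_{loc}$. This proves \eqref{shadow}.

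The restrictions of these triples to $[-\la,\la]$ are therefore $\ep$-solutions with $\ep\to0$ and with $T-T'$ bounded. So any robust asymptotic turnpike equals $(y_0,h_0)$. Since the rest point was arbitrary, it is unique.

{\it Step 4: proof of (iii).}
Apply \eqref{asy} to an exact solution, with $\eta$ small, $L\ge2$ and $\la$ large, and use Lemma \ref{lemslow} on $[t,T']$. By \eqref{strict} and \eqref{gaps}, $g(jI)>m_I$ for $j\ne i$ on $[t+L,T'-L]$. So $u_I=e_i$ a.e.\ there. By \eqref{kin}, $x_{jI}=O(1/\la)$ for $j\ne i$ on $[t+L+1,T'-L]$. Hence
\[
|z-y^*e_i|\le\eta+O(1/\la)\quad\text{on }[t+L+1,T'-L-1].
\]
Now \eqref{strict} and \eqref{gaps} give $u_S=e_k$ a.e.\ on this interval. Proposition \ref{propfro}(c) and Lemma \ref{lemred} complete the proof of (iii).

{\it Step 5: proof of (iv).}
Now $a_k$ and $G$ depend on $z$ only through $y=|z|$, and we write $a_k(y)$ and $G(h,y)$. Let $\chi(y)$ be the zero of $G(\cdot,y)$. Call $(i,k)$ optimal at $(y,h)$ if $i$ minimizes $\ell^j_I$ and $k$ minimizes $\ell^j_S$ there. The first coordinates of $K(y,h)$ form the convex hull of the numbers $f_{ik}(y)$ over the optimal pairs.

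If $(i,k)$ is optimal at $(y,h)$ and $(i',k')$ is optimal at $(y,h')$ with $h'>h$, then $q^{i'}_+\ge q^i_+$ and $a_{k'}(y)\le a_k(y)$. Hence
\begin{equation}
\label{mono}
f_{i'k'}(y)\le f_{ik}(y).
\end{equation}
Let $U_-$ be the set of points $(y,h)$ at which $f_{ik}(y)<0$ for all optimal pairs, and define $U_+$ by the opposite sign.

Every rest point $(y_0,h_0)$ lies in the closure of $U_-$. Indeed, for $h>h_0$ all pairs optimal at $(y_0,h)$ have $f_{ik}(y_0)\le0$ by \eqref{mono}. For $y$ slightly above $y_0$, the pairs optimal at $(y,h)$ are among these, and $f_{ik}(y)<0$ by \eqref{fik}. Decreasing $h$ and then $y$ shows in the same way that the point lies in the closure of $U_+$.

The shift by $\theta$ leaves $U_\pm$ unchanged and subtracts $\theta$ from $G$. So, for all but countably many $\theta$, none of the numbers
\[
\inf\{G(h,y):(y,h)\in U_-,\ y\in J\},\qquad
\sup\{G(h,y):(y,h)\in U_+,\ y\in J\}
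\]
is zero, where $J$ runs over the open intervals with rational ends. Fix such a $\theta$. If $J$ contains the $y$-coordinate of a rest point, the infimum is negative and the supremum is positive. By \eqref{mono}, $U_-$ is stable under increasing $h$, and $U_+$ under decreasing $h$. So the graph of $\chi$ over $J$ meets both $U_-$ and $U_+$. Distinct rest points have distinct $y$-coordinates. If there are two of them, we thus find $y_1<y_2$ with $(y_1,\chi(y_1))\in U_-$ and $(y_2,\chi(y_2))\in U_+$.

For $y\in[0,1]$ let $g^y$ be the stationary cost for the rates $a_j(y)$. By \eqref{comp} it is continuous in $y$ modulo constants. Each constant control $u$ supported on its minimizers defines a chain with these rates. By \eqref{doeb} this chain has a unique invariant distribution, which is therefore continuous in $(y,u)$. Let $\Psi_\la(y)\subset[0,1]$ be the set of infected fractions $y'$ of these distributions. The map $\Psi_\la$ has nonempty interval values and a closed graph, and each of its fixed points gives a stationary solution.

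Fix $y$, apply Lemma \ref{lemslow} to $g^y$, and integrate \eqref{slowh} over a unit interval. This gives $G(h_j,y)=O(1/\la)$, so $h_j\to\chi(y)$. By \eqref{gaps}, for large $\la$ all minimizing pairs of $g^y$ are optimal at $(y,\chi(y))$. The invariant distribution has $x_{jI}=y'u^j_I+O(1/\la)$ and $x_{jS}=(1-y')u^j_S+O(1/\la)$. The balance of infection and recovery therefore gives
\[
(1-y')\sum_ku^k_Sa_k(y)-y'\sum_iu^i_Iq^i_+=O(1/\la).
\]
The left side is decreasing in $y'$, and at $y'=y$ it is an average of the optimal $f_{ik}(y)$. Hence $\Psi_\la(y_1)\subset[0,y_1)$ and $\Psi_\la(y_2)\subset(y_2,1]$ for large $\la$. By connectedness, as in Proposition \ref{propsign}, $\Psi_\la$ has a fixed point in $[0,y_1]$ and another in $[y_2,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thall}]
By Proposition \ref{propfro} and Lemma \ref{lemred}, it is enough to identify the control. We do this for an arbitrary path $x_I$.

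{\it Case (a).} We refine the invariant cone argument of \cite{KM}. Let $J\supset[h_{\min},h_{\max}]$ be a compact interval at whose ends $i$ dominates. The differences in \eqref{dom} are affine in $h$ and in $z$ separately, so they are at least some $\ga_0>0$ on $J\times B$.

Let $\hat g$ solve the linear system obtained from \eqref{hjb} by replacing $m_\si$ with $g(i\si)$. Then $\hat h=\hat g(iI)-\hat g(iS)$ satisfies
\[
-\frac{d\hat h}{ds}=w^i_I-w^i_S-(\de+q^i_++a_i(x_I))\hat h.
\]
So $\hat h(s)\in J$ for all $s\le T$ if $\hat h(T)\in J$. For $j\ne i$, the gaps $D_\si=\hat g(j\si)-\hat g(i\si)$ satisfy
\[
\begin{aligned}
-\dot D_I&=-(\la+\de)D_I+q^j_+(D_S-D_I)+\ell^j_I(\hat h)-\ell^i_I(\hat h),\\
-\dot D_S&=-(\la+\de)D_S+a_j(x_I)(D_I-D_S)+\ell^j_S(\hat h,x_I)-\ell^i_S(\hat h,x_I).
\end{aligned}
\]
In reversed time this is a cooperative linear system with forcing at least $\ga_0$. So nonnegative terminal gaps give positive gaps for $s<T$. Then $\hat g$ solves \eqref{hjb} itself, and $[i,i]$ is the only optimal control. Taking $\hat g_T=g_T$ proves the last statement of the theorem, since the control determines $x$, and $x$ determines $g$.

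For general $g_T$, choose $\hat h(T)=h_{\max}$ and all terminal gaps equal to $\ga_0/(\la+\de)$. By comparison, the gaps never fall below this value. By \eqref{comp},
\[
\spn(g_s-\hat g_s)\le2e^{-c(T-s)}(\spn g_T+\spn\hat g_T).
\]
This is less than $\ga_0/(\la+\de)$ for $s\le T'-L$, with $L$ independent of the data. At such times $[i,i]$ is the only minimizer for $g_s$.

{\it Case (b).} Let $g'$ solve \eqref{hjb} with $x'_I=0$ and $g'_T=g^0$, so that $g'_s=g^0$ modulo constants. Put $\zeta=g-g'$, $Z=\spn\zeta_T$ and $R=\spn g^0$. By \eqref{comp},
\[
\spn\zeta_s\le2Ze^{-c(T-s)}+4bR/c.
\]
For $D=\zeta(j\si)-\zeta(l\si)$, equation \eqref{zeta} gives $-\dot D=-(\la+\de)D+\psi$ with $|\psi|\le2M\spn\zeta+2bR$. Since $c\le(\la+\de)/2$, integration yields
\[
(\la+\de)|D(s)|\le(\la+\de+8M)Ze^{-c(T-s)}+2bR(1+4M/c).
\]
The second term is less than $\ga/2$ by hypothesis. Since $Z\le(1+R)(1+\spn g_T)$, the first term is at most $\ga/2$ for $s\le T'-L$, with $L$ independent of the data. By the definition of $\ga$, the minimizers of $g_s$ at such times are exactly $i$ and $k$.
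\end{proof}

\end{document}
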